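# Federated Learning from Gradient Norms Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal client sampling, every client reports the norm of its update, and the master uses these numbers to decide who uploads. We ask what the master can do with the norms if nobody uploads. For smooth, strongly convex losses, we show that a master who chooses the models can reconstruct any client's gradient and can solve the federated problem. In dimension $d\ge2$ and at a fixed condition number $\kappa>1$, the worst-case cost of either task is
$$\Theta\big(\min\{d/\varepsilon,\ d^{4/3}/\varepsilon^{2/3}\}\big)$$
norms per client, where $\varepsilon$ is the relative mean squared error of the gradient or the normalized optimality gap. The upper bound is polynomial in $\kappa$. The lower bound covers all adaptive randomized methods, and no logarithmic factor separates the two. The gradient norm, given on the whole space, was known to determine a convex function. To our knowledge, ours are the first polynomial upper bounds, and the first lower bounds, on the number of evaluations this takes. We also show that a single loss can be minimized from norms at a linear rate, and that the securely aggregated sum of the norms does not determine the federated minimizer.

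## 1 Introduction

In federated learning (FL), a master and $n$ clients jointly solve
$$\min_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^n w_if_i(x),\tag{1}$$
where only client $i$ has access to the loss $f_i$, and the weights form a probability vector. The optimal client sampling method (`OCS`) of Chen, Horváth and Richtárik (2022) splits each round in two. Every client first reports the norm of its update. The master then selects about $m$ clients to upload in full.

When the updates are full local gradients, the first step gives the master $\|\nabla f_i(x)\|$ at a model $x$ of its choosing. We study this step on its own: *what can the master learn, and how fast, when $m=0$?*

### 1.1 Motivation: The Information in a Norm

**Privacy.** Chen et al. treat individual norms as sensitive and give a variant, `AOCS`, in which the master sees only sums. They do not quantify what is at stake. A norm has no direction, so a client that never uploads might believe it has disclosed little.

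**Determination.** Two $C^2$ convex functions that are bounded below and have equal gradient norms everywhere differ by a constant (Boulmezaoud, Cieutat and Daniilidis, 2018). This uses a continuum of norms, and replacing the continuum by a grid costs exponentially many in $d$. It leaves open whether the information is accessible.

**Oracle complexity.** Finite differences recover a gradient to any accuracy from $d+1$ values of a loss $h$. Norms behave differently. Differencing $\frac12\|\nabla h\|^2$ gives the product $\nabla^2h\,\nabla h$, in which the Hessian is unknown. Moreover, $\frac12\|\nabla h\|^2$ need not be convex or differentiable.

### 1.2 Contributions

Write
$$\mathcal Q(d,\varepsilon):=\min\{d/\varepsilon,\ d^{4/3}/\varepsilon^{2/3}\}.$$

- We give a method that *recovers a client's gradient* from $\mathrm{poly}(\kappa)\,\mathcal Q(d,\varepsilon)$ norms. It needs no regularity beyond smoothness and strong convexity.
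- We *solve (1) without any upload*, using the same number of norms per client for every $n$.
- We prove *matching lower bounds* for both tasks, jointly in $d$ and $\varepsilon$.
- We find a *jump between one client and two*. One loss can be minimized with a number of norms logarithmic in $1/\varepsilon$, while the polynomial lower bound already holds for two.
- We show that *secure aggregation removes information*. The sum of the norms, known at every model, does not determine the solution of (1).

These are theoretical results about exact norms of full gradients. The polynomial in $\kappa$ has large degree, and the method does not save communication over uploading.

### 1.3 Organization of the Paper

Section 2 constructs the recovery method, and Section 3 states the upper and lower bounds. Section 4 discusses earlier work, and Section 5 lists open questions. The proofs are in the appendices.

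## 2 Recovering a Gradient from Norms

Fix a point $x$ and one loss $h$ that is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. One query gives $r=\|\nabla h(x)\|$, and if $r=0$ there is nothing to do. Otherwise we replace $h$ by $y\mapsto Lr^{-2}h(x+r(y-x)/L)$. We may therefore assume in this section that
$$L=1,\qquad\mu=1/\kappa,\qquad\|\nabla h(x)\|=1.$$
The master can evaluate $V:=\frac12\|\nabla h\|^2$. Throughout, $d\ge2$, the letter $C$ denotes absolute constants, and $\mathrm{poly}(\kappa)$ means $C\kappa^C$.

### 2.1 An Observable Objective for the Gradient Flow

We search for the gradient flow of $h$ started at $x$. Paths belong to $H^1([0,T];\mathbb R^d)$, with $\|v\|_{H^1}^2=\|v\|_{L^2}^2+\|\dot v\|_{L^2}^2$. The *residual* of a path $\gamma$ is
$$F_\gamma:=\dot\gamma+\nabla h(\gamma).$$
Expanding $\|F_\gamma\|^2$ gives the classical identity behind De Giorgi's description of gradient flows (see Ambrosio, Gigli and Savaré, 2008).

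**Lemma 1 (Energy identity).** *Every path satisfies*
$$\int_0^T\Big(\tfrac12\|\dot\gamma\|^2+V(\gamma)\Big)dt=h(\gamma(0))-h(\gamma(T))+\tfrac12\|F_\gamma\|_{L^2}^2.\tag{2}$$

The left side involves only norms. With the endpoints fixed, decreasing it decreases the residual, which the master cannot observe.

This objective is nonconvex and nonsmooth. Formally, its derivative in a direction $u$ is $\int\langle F_\gamma,\dot u+\nabla^2h(\gamma)u\rangle$, and nearby paths may meet unrelated Hessians. The next lemma gives one direction that works for all of them. It needs one spare unit of time at the end of the path, so our method lengthens the path as it proceeds.

**Lemma 2 (A common direction).** *Let $F\in L^2([0,T+1];\mathbb R^d)$ be nonzero and vanish on $[T,T+1]$. There is a path $u$ with $u(0)=u(T+1)=0$ and $\|u\|_{H^1}\le1$ such that*
$$\int_0^{T+1}\langle F',\dot u+\mathbf Hu\rangle\,dt\ \ge\ \frac\mu4\|F\|_{L^2}-\|F'-F\|_{L^2}$$
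*for all $F'\in L^2$ and all measurable symmetric matrices $\mu\mathbf I\preceq\mathbf H(t)\preceq\mathbf I$.*

### 2.2 Descent Without Smoothness

We exploit this unknown direction with one block of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona (2023).

> **Algorithm 1:** `Descend`$(y_0,G,\beta,a,\Gamma,p)$
>
> 1. Set $K=\lceil100\Gamma^2/(pa^2)\rceil$, $\ \alpha=\frac{\beta}{K\Gamma}\sqrt{p/(2K)}$ and $\Delta_1=0$.
> 2. For $k=1,\dots,K$:
>    - Set $y_k=y_{k-1}+\Delta_k$.
>    - Draw $G_k=G(y)$ at a uniformly random point $y$ of the segment $[y_{k-1},y_k]$.
>    - Let $\Delta_{k+1}$ be the projection of $\Delta_k-\alpha G_k$ onto the ball of radius $\beta/K$ about $0$.
> 3. Return $y_K$.

**Lemma 3 (Descent).** *Let $\Phi$ be a continuously differentiable function on a Hilbert space, and let $\|u\|\le1$. Suppose that, whenever $\|y-y_0\|\le\beta$,*
$$\mathbb EG(y)=\nabla\Phi(y),\qquad\mathbb E\|G(y)\|^2\le\Gamma^2,\qquad\langle\nabla\Phi(y),u\rangle\ge a>0.$$
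*Then $\Phi(y_K)\le\Phi(y_0)-\beta a/2$ with probability at least $1-p$.*

The output always satisfies $\|y_K-y_0\|\le\beta$, whether or not these hypotheses hold.

### 2.3 Probing a Path

A *probe at scale $\rho$* shifts the whole path in a single direction $z$, drawn uniformly from the unit sphere. Put $\delta=10^{-5}\mu^2\rho$ and $\omega(t)=1/(1+t)$, and define
$$D_z(t):=\frac{V(\gamma(t)+\delta\omega(t)z)-V(\gamma(t)-\delta\omega(t)z)}{2\delta\omega(t)}.$$
Let $M=\lceil P\min\{\rho^{-2},d^{1/3}\rho^{-4/3}\}\rceil$, where $P=\mathrm{poly}(\kappa)$ is sufficiently large. For $j=1,\dots,T$, split $[j-1,j]$ into $\lceil M/j^2\rceil$ equal intervals $I$, and draw independent uniform times $t_I\in I$. The probe returns the linear functional
$$\widehat\Lambda_z[\varphi]:=\int_0^T\langle\dot\gamma,z\rangle\,\dot\varphi\,dt+\sum_I|I|\,D_z(t_I)\,\varphi(t_I).\tag{3}$$
It acts on scalar functions $\varphi\in H^1$ with $\varphi(T)=0$. We use the scales
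$$\rho_T:=5\kappa\,(1-10^{-4}\mu^2)^{T-1}.$$

**Lemma 4 (Accuracy of a probe).** *Let $\gamma$ be a path on $[0,T]$ with $\gamma(0)=x$ and $\|F_\gamma\|_{L^2}\le2\rho$, where $0<\rho\le\rho_{T-1}$. For an absolute constant $C_0\ge1$,*
$$\mathbb E\sup_{\|\varphi\|_{H^1}\le1}\Big|\widehat\Lambda_z[\varphi]-\langle\nabla h(x),z\rangle\varphi(0)\Big|^2\le\frac{C_0\rho^2}{d}.$$
*Whatever the residual, the probe uses at most $\mathrm{poly}(\kappa)\min\{\rho^{-2},d^{1/3}\rho^{-4/3}\}$ norms.*

We use the lemma in two ways. Test functions with $\varphi(0)=0$ give a stochastic gradient for the smoothed objective (2), with noise that shrinks along with the residual. A test function with $\varphi(0)=1$ gives a coordinate of the client's gradient.

> **Algorithm 2:** `Recover`$(x,\varepsilon)$
>
> 1. Let $T_*$ be the first index with $\rho_{T_*}^2\le\varepsilon/(100C_0)$.
> 2. By Theorem 7 below, find $\hat x$ such that $\|\nabla h(\hat x)\|\le10^{-5}\mu^2\rho_{T_*}$ with probability at least $0.99$.
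> 3. Set $\gamma(t)=x+t(\hat x-x)$ on $[0,1]$.
> 4. For $T=1,\dots,T_*-1$, with $\rho=\rho_T$:
>    - Extend $\gamma$ to $[0,T+1]$ by the constant $\hat x$. Let $\mathcal H$ be the space of $H^1$ paths that vanish at $0$ and $T+1$.
>    - For $v\in\mathcal H$, let $G(v)\in\mathcal H$ represent the functional $u\mapsto d\,\widehat\Lambda_z[\langle z,u\rangle]$, computed from a fresh probe of $\gamma+v$ at scale $\rho$.
>    - Add to $\gamma$ the output of `Descend`$\big(0,\ G,\ \mu\rho/100,\ \mu\rho/16,\ \sqrt{C_0d}\,\rho,\ 10^{-6}\mu^2\rho_{T_*}/\rho\big)$.
> 5. Probe $\gamma$ at scale $\rho_{T_*}$ along a uniformly random orthonormal basis $z_1,\dots,z_d$.
> 6. Return $\sum_k\widehat\Lambda_{z_k}[\varphi_0]\,z_k$, where $\varphi_0(t)=\max\{1-t,0\}$.

**Remark 5 (Origin of the exponents).** Informally, shifting a path of residual $\rho$ by $\rho$ in a random direction changes its squared residual by about $\rho^2/\sqrt d$. Stratified quadrature with $M$ nodes has error $M^{-3/2}$, so it detects this change when $M\approx d^{1/3}\rho^{-4/3}$. Taking $d$ directions and $\rho^2\approx\varepsilon$ gives $d^{4/3}\varepsilon^{-2/3}$. Plain Monte Carlo gives $d/\varepsilon$.

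## 3 Complexity Guarantees

All losses are now $L$-smooth and $\mu$-strongly convex, with $L$ and $\mu$ known to the master, and $\varepsilon\in(0,1]$.

**Definition 6 (Norm method).** A *query* names a client $i$ and a point $y\in\mathbb R^d$, and returns $\|\nabla f_i(y)\|$. A *norm method* is an adaptive randomized algorithm with no other access to the losses. Its cost is the maximum number of queries it makes.

### 3.1 Upper Bounds

**Theorem 7 (One client).** *Given $x$, a norm method with $\mathcal O(d\kappa^4\log(2/\varepsilon))$ queries finds $\hat x$ such that*
$$\mathbb E\|\nabla h(\hat x)\|^2\le\varepsilon\|\nabla h(x)\|^2.$$

**Theorem 8 (Gradient recovery).** *Given $x$, a norm method with $\mathrm{poly}(\kappa)\,\mathcal Q(d,\varepsilon)$ queries finds $\hat g$ such that*
$$\mathbb E\|\hat g-\nabla h(x)\|^2\le\varepsilon\|\nabla h(x)\|^2.\tag{4}$$

**Theorem 9 (Training without uploads).** *Suppose the minimizer of every $f_i$ is within a known distance $R$ of a given point $x^0$. A norm method with $\mathrm{poly}(\kappa)\,\mathcal Q(d,\varepsilon)$ queries per client finds $\hat x$ such that*
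$$\mathbb Ef(\hat x)-\min f\le\varepsilon LR^2.\tag{5}$$

**Remark 10 (Interpretation of Theorems 7–9).** A master that controls the broadcast model in `OCS` can extract a client's minimizer and gradients from polynomially many norm reports. The client need never upload, and it may be stateless. If all clients must receive the same model, Theorem 9 applies with at most $n$ times as many rounds.

### 3.2 Lower Bounds

**Theorem 11 (Optimality).** *For every $\kappa>1$ there is $c_\kappa>0$ such that the following holds for all $d\ge2$ and $\varepsilon\le c_\kappa$. Every norm method that guarantees (4) makes at least $c_\kappa\mathcal Q(d,\varepsilon)$ queries. So does every norm method that guarantees (5), even when $n=2$, the weights are equal, and $f_2$ is a known quadratic.*

**Remark 12 (Interpretation of Theorem 11).** In the hard instances, the gradient flow crosses $N$ thin layers, each of which bends it by a hidden vector. A norm reveals at most one linear measurement of one layer, whereas the gradient depends on the sum of all $N$ vectors. A single client's minimizer is unaffected, since it is the point where the norm vanishes. With two clients the minimizer is where two nonzero gradients cancel, so their directions matter.

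**Remark 13 (Strong convexity is needed).** Let $\varepsilon\le1/2$ and let $a$ be uniform in the unit ball. Consider the convex, $1$-smooth Huber function with gradient norm $\min\{\|y-a\|,\varepsilon\}$. Every answer equals $\varepsilon$ until a query lands within $\varepsilon$ of $a$. With at most $\varepsilon^{-d}/4$ queries, a union bound shows that the output is at distance at least $1/2$ from $a$ with probability at least $1-\frac14-2^{-d}\ge\frac12$. Its optimality gap is then at least $\varepsilon/4$.

### 3.3 Secure Aggregation of the Norms

**Proposition 14.** *For every $d\ge2$ and $\kappa>1$, there are two instances $(f_1,f_2)$ and $(\tilde f_1,\tilde f_2)$ of (1), with equal weights and different solutions, such that*
$$\|\nabla f_1(x)\|+\|\nabla f_2(x)\|=\|\nabla\tilde f_1(x)\|+\|\nabla\tilde f_2(x)\|\qquad\text{for all }x\in\mathbb R^d.$$

**Remark 15 (Interpretation of Proposition 14).** The sum from which `AOCS` starts does not determine the solution, however often it is queried. The separate norms reported in `OCS` determine it at polynomial cost. This is a statement about identifiability when all clients receive the same model, and it is not a privacy guarantee.

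## 4 Related Work

### 4.1 Gradient Norms and Leakage in Federated Learning

Sampling in proportion to gradient norms was studied by Zhao and Zhang (2015), among others, and developed for FL by Chen et al. (2022). In that work, norms only set probabilities and all progress comes from full gradients.

Gradient inversion (Zhu, Liu and Han, 2019) and attacks by a master that alters the model (Fowl et al., 2022; Pasquini, Francati and Ateniese, 2022) start from uploaded vectors. Gradient norms have been used to infer membership (Nasr, Shokri and Houmansadr, 2019) and binary labels (Li et al., 2022). Theorem 8 shows that, for strongly convex losses, chosen norm queries yield the whole vector.

### 4.2 Determination of Functions by Their Slopes

The closest mathematical result is Theorem 3.8 of Boulmezaoud et al. (2018), quoted in Section 1.1. Its proof identifies the gradient flow with a decaying solution of $\ddot\gamma=\nabla V(\gamma)$. That paper also gives a variational principle when $V$ is convex. We owe to it the idea of reaching $\nabla h$ through the flow.

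Pérez-Aros, Salas and Vilches (2021) removed the smoothness assumption, and Daniilidis and Salas (2022) treated metric spaces. Daniilidis and Drusvyatskiy (2023) proved stability when slopes are uniformly close on a whole region. These results do not consider finitely many queries.

Grid-free methods evaluate solutions of Hamilton–Jacobi equations through variational formulas or characteristics (Darbon and Osher, 2016; Yegorov and Dower, 2017; Park and Osher, 2026). Theorems 8 and 11 can be read as the query complexity of one such problem: computing the gradient of a smooth, strongly convex solution of the eikonal equation at one point.

### 4.3 Derivative-Free Optimization and Randomized Quadrature

We use the smoothing identity of Flaxman, Kalai and McMahan (2005) and the symmetric differences of Shamir (2017). Kornowski and Shamir (2024) combined these with the conversion of Cutkosky et al. to find approximately stationary points of Lipschitz functions at a cost linear in $d$. Theorem 7 is a short application of their technique to $V$. Descent on $V$ using its exact gradient is known as Hamiltonian gradient descent (Abernethy, Lai and Wibisono, 2021).

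The exponent $2/3$ is that of randomized integration of Lipschitz functions (Bakhvalov, 1959). The new steps here are Lemmas 2 and 4, which control the problem in path space, and the construction behind Theorem 11.

## 5 Conclusion and Future Work

For smooth, strongly convex losses, the norms collected for client sampling are enough to reconstruct gradients and to train the model. We determined their worst-case number up to a factor that depends only on $\kappa$. Three questions remain open.

- What is the correct dependence on $\kappa$?
- How does the cost change when clients report norms of stochastic gradients or of `FedAvg` updates?
- Our training lower bound uses two clients. How far does the cost per client fall when many clients have equal weight and their errors average out?

## A Descent and the Case of One Client

Let $z$ be uniform on the unit sphere and $b$ uniform in the unit ball. We use two standard facts. If $V$ is locally Lipschitz and $r>0$, then $y\mapsto\mathbb EV(y+rb)$ is $C^1$, with gradient
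$$\mathbb E\nabla V(y+rb)=d\,\mathbb E\Big[\frac{V(y+rz)-V(y-rz)}{2r}\,z\Big].\tag{6}$$
If $\psi$ is odd and $\ell$-Lipschitz on the sphere, the Poincaré inequality gives
$$\mathbb E\psi(z)^2\le\ell^2/(d-1)\le2\ell^2/d.\tag{7}$$

We take $L=1$. By Rademacher's theorem, at almost every point $\nabla^2h$ exists, is symmetric and lies between $\mu\mathbf I$ and $\mathbf I$, and $\nabla V=\nabla^2h\,\nabla h$.

### A.1 Proof of Lemma 3

Put $r=\beta/K$ and $S=\Gamma\sqrt{2K/p}$, so that $\alpha=r/S$. The conditional mean of $G_k$ given the past is
$$\bar G_k=\int_0^1\nabla\Phi(y_{k-1}+\tau\Delta_k)\,d\tau.$$
Thus $\langle\bar G_k,\Delta_k\rangle=\Phi(y_k)-\Phi(y_{k-1})$ and $\langle\bar G_k,u\rangle\ge a$. Summing gives
$$\Phi(y_K)-\Phi(y_0)+\beta a\le\sum_k\langle G_k,\Delta_k+ru\rangle+\sum_k\langle\bar G_k-G_k,\Delta_k+ru\rangle.$$

Projection does not increase the distance to $-ru$. Telescoping $\|\Delta_k+ru\|^2$ therefore bounds the first sum by $\frac{r^2}{2\alpha}+\frac\alpha2\sum_k\|G_k\|^2$. By Markov's inequality, this is at most $rS$ with probability at least $1-p/2$.

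The second sum is a martingale with second moment at most $4r^2K\Gamma^2$. It is at most $2rS$ with probability at least $1-p/2$. Finally, $3rS=3\sqrt2\,\beta\Gamma/\sqrt{Kp}\le\beta a/2$. ∎

### A.2 Proof of Theorem 7

At the current point $y_0$, query $r=\|\nabla h(y_0)\|$, and stop if $r=0$. Otherwise set
$$\beta=\mu r/4,\qquad\delta=\mu^2r/128,\qquad u=\nabla h(y_0)/r,\qquad\Phi(y)=\mathbb EV(y+\delta b).$$
Almost everywhere within distance $2\beta$ of $y_0$, we have $\|\nabla V\|\le2r$ and $\langle\nabla V,u\rangle\ge\mu r-2\beta=\mu r/2$. Hence $|\Phi-V|\le2r\delta$ within distance $\beta$ of $y_0$. By (7), the estimator in (6) has second moment at most $8dr^2$ there.

Apply Lemma 3 with $a=\mu r/2$ and $p=1/2$. This uses $\mathcal O(d\kappa^2)$ queries, and with probability at least $1/2$,
$$V(y_K)\le V(y_0)-\mu^2r^2/16+4r\delta=(1-\mu^2/16)V(y_0).$$
Keep the better of $y_0$ and $y_K$. Each repetition multiplies $\mathbb EV$ by at most $1-\mu^2/32$, so $\mathcal O(\kappa^2\log(2/\varepsilon))$ repetitions suffice. ∎

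## B Estimates in Path Space

### B.1 Proof of Lemma 2

Let $r=\|F\|_{L^2}$. Solve $\dot v+v=F$ on $[0,T]$ with $v(0)=0$, and continue $v$ linearly to $v(T+1)=0$. Then
$$r^2=\int_0^T(\|\dot v\|^2+\|v\|^2)\,dt+\|v(T)\|^2.$$
The linear piece contributes $\frac43\|v(T)\|^2$ to $\|v\|_{H^1}^2$, so $\|v\|_{H^1}^2\le\frac43r^2$.

Since $\mathbf H^2\preceq\mathbf H$, we have $|\langle\dot v,\mathbf Hv\rangle|\le\frac12\|\dot v\|^2+\frac12\langle v,\mathbf Hv\rangle$. Therefore
$$\begin{aligned}\int_0^{T+1}\langle F,\dot v+\mathbf Hv\rangle&=\int_0^T\big(\|\dot v\|^2+\langle\dot v,\mathbf Hv\rangle+\langle v,\mathbf Hv\rangle\big)+\tfrac12\|v(T)\|^2\\&\ge\tfrac12\int_0^T\big(\|\dot v\|^2+\mu\|v\|^2\big)+\tfrac12\|v(T)\|^2\ \ge\ \tfrac\mu2r^2.\end{aligned}$$
Take $u=v/(2r)$. Then $\|\dot u+\mathbf Hu\|_{L^2}\le\sqrt2\|u\|_{H^1}\le1$, so replacing $F$ by $F'$ costs at most $\|F'-F\|_{L^2}$. ∎

### B.2 Proof of Lemma 4

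Let $\Lambda_z$ be the functional (3) with the sum replaced by $\int_0^TD_z\varphi$. Let $\mathrm{ev}_t$ denote evaluation at $t$. In the dual norm of our space of test functions,
$$\|\mathrm{ev}_t\|\le1,\qquad\|\mathrm{ev}_t-\mathrm{ev}_{t'}\|^2\le|t-t'|.\tag{8}$$
The first bound follows from $\varphi(t)^2=-2\int_t^T\varphi\dot\varphi$, and the second from Cauchy–Schwarz.

**The exact integral.** Write $\gamma_\pm=\gamma\pm\delta\omega z$ and $F_\pm=F_{\gamma_\pm}$. Define the scalar functions
$$q=\frac{h(\gamma_+)-h(\gamma_-)}{2\delta\omega},\qquad A=\frac{\|F_+\|^2-\|F_-\|^2}{4\delta\omega},\qquad B=\langle\dot\gamma,z\rangle+q.$$
We have $V(\gamma_\pm)=\frac12\|F_\pm\|^2-\frac12\|\dot\gamma_\pm\|^2-\frac d{dt}h(\gamma_\pm)$ and $\dot\omega=-\omega^2$. It follows that $D_z=A+\omega B-\dot q$. Integration by parts gives
$$\Lambda_z[\varphi]=q(0)\varphi(0)+\int_0^T\big(B\dot\varphi+(A+\omega B)\varphi\big)dt.$$

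Fix $t$ and regard these quantities as functions of $z$ in the unit ball. All three are odd.

- We have $\nabla_zB=\dot\gamma+\frac12(\nabla h(\gamma_+)+\nabla h(\gamma_-))$, so $B$ is $(\|F_\gamma(t)\|+\delta\omega)$-Lipschitz.
- The maps $F_\pm$ are $2\delta\omega$-Lipschitz and bounded by $\|F_\gamma(t)\|+2\delta\omega$. So $A$ is $2(\|F_\gamma(t)\|+2\delta\omega)$-Lipschitz.
- The function $q(0)-\langle\nabla h(x),z\rangle$ is $\delta$-Lipschitz.

By (7), (8) and $\int_0^\infty\omega^2=1$,
$$\mathbb E\big\|\Lambda_z-\langle\nabla h(x),z\rangle\,\mathrm{ev}_0\big\|^2\le C(\|F_\gamma\|_{L^2}^2+\delta^2)/d\le C\rho^2/d.\tag{9}$$

**Decay along the path.** Let $x_h$ minimize $h$, so that $\|x-x_h\|\le\kappa$. Strong convexity gives $\frac d{dt}\|\gamma-x_h\|\le-\mu\|\gamma-x_h\|+\|F_\gamma\|$ almost everywhere. Hence
$$\|\gamma(t)-x_h\|\le\kappa e^{-\mu t}+2\rho\sqrt\kappa.$$
The hypothesis $\rho\le\rho_{T-1}$ implies $\rho\le6\kappa$ and $\rho\le\mathrm{poly}(\kappa)T^{-4}$. Recall also that $\dot\gamma=F_\gamma-\nabla h(\gamma)$. So there are numbers $\sigma_j=\mathrm{poly}(\kappa)j^{-4}$, for $1\le j\le T$, such that
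$$\|\nabla h\|\le\sigma_j\ \text{ within distance }\delta\text{ of }\gamma([j-1,j]),\qquad\int_{j-1}^j(\|\dot\gamma\|+\delta)^2\le\sigma_j^2.$$
For $t\in[j-1,j]$, the function $D_z(t)$ is odd and $\sigma_j$-Lipschitz in $z$. Differentiating in $t$ gives $|\dot D_z|\le\sigma_j+2j\sigma_j(\|\dot\gamma\|+\delta)/\delta$. Thus
$$\mathbb ED_z(t)^2\le2\sigma_j^2/d,\qquad\int_{j-1}^j\dot D_z^2\le2\sigma_j^2+8j^2\sigma_j^4/\delta^2.\tag{10}$$

**The quadrature error.** Given $z$, the difference $\widehat\Lambda_z-\Lambda_z$ is the sum of the centered versions of the independent terms $|I|D_z(t_I)\mathrm{ev}_{t_I}$. The variance of a term is at most its mean squared distance to any fixed functional. Compare it first with $0$, and then, using (8), with its value at the left endpoint of $I$. Its variance is therefore at most
$$\min\Big\{|I|\int_ID_z^2,\ \ 2|I|^2\int_ID_z^2+2|I|^3\int_I\dot D_z^2\Big\}.$$
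On $[j-1,j]$ we have $|I|\le j^2/M$. After inserting (10), all sums over $j$ converge, and
$$\mathbb E\|\widehat\Lambda_z-\Lambda_z\|^2\le\mathrm{poly}(\kappa)\min\Big\{\frac1{dM},\ \frac1{dM^2}+\frac1{M^3\rho^2}\Big\}.$$
This is at most $\rho^2/d$ when $P$ is large enough. Use the first bound if $M\ge P\rho^{-2}$. Use the second, together with $\rho\le6\kappa$, if $M\ge Pd^{1/3}\rho^{-4/3}$. Combining this with (9) proves the estimate.

The probe makes at most $4M+2T$ queries. Since $T\le\mathrm{poly}(\kappa)\rho^{-1/4}$ and $\rho\le6\kappa$, the stated count follows. ∎

## C Gradient Recovery and Training

### C.1 Proof of Theorem 8

We first show that Algorithm 2 has squared error at most $\varepsilon$ with probability at least $0.9$. Condition on the success of Step 2. We show by induction that the path on $[0,T]$ has residual at most $\rho_T$, unless a call to `Descend` fails.

For $T=1$, strong convexity gives $\|\hat x-x\|\le2\kappa$. The residual is then at most $4\kappa+1\le\rho_1$.

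**One stage.** Let $\rho=\rho_T$ and $\beta=\mu\rho/100$, and let $\gamma$ be the extended path. On $\mathcal H$, define
$$\Phi(v):=\tfrac12\,\mathbb E_b\|F_{\gamma+v+\delta\omega b}\|_{L^2}^2.$$
By (2) and $\mathbb Eb=0$, this differs by a constant from
$$\int_0^{T+1}\Big(\tfrac12\|\dot\gamma+\dot v\|^2+\mathbb E_bV(\gamma+v+\delta\omega b)\Big)dt.$$
By (6) and $\mathbb Ezz^\top=\mathbf I/d$, the function $\Phi$ is $C^1$ and $\mathbb EG(v)=\nabla\Phi(v)$.

Let $F$ equal $F_\gamma$ on $[0,T]$ and $0$ afterwards. Step 2 ensures that $\|F_\gamma-F\|_{L^2}\le\delta$. So for $\|v\|_{H^1}\le\beta$ and $\|b\|\le1$,
$$\|F_{\gamma+v+\delta\omega b}-F\|_{L^2}\le\delta+2\beta+2\delta\le5\beta.\tag{11}$$
In particular, $\|F_{\gamma+v}\|_{L^2}\le2\rho$. Lemma 4 then gives $\mathbb E\|G(v)\|^2\le C_0d\rho^2$.

If $\|F\|_{L^2}\le\rho/2$, then by (11) the new residual is at most $0.55\rho\le\rho_{T+1}$.

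Otherwise, take $u$ from Lemma 2, and write $\gamma_b=\gamma+v+\delta\omega b$. The Hessian at $\gamma_b(t)$ exists for almost every $(t,b)$. Dominated convergence and (11) give, for $\|v\|_{H^1}\le\beta$,
$$\langle\nabla\Phi(v),u\rangle=\mathbb E_b\int\big\langle F_{\gamma_b},\dot u+\nabla^2h(\gamma_b)u\big\rangle\ge\frac{\mu\rho}8-5\beta\ge\frac{\mu\rho}{16}.$$
By Lemma 3, a successful call decreases $\Phi$ by at least $\mu^2\rho^2/3200$. On the same ball,
$$\big|\Phi(v)-\tfrac12\|F_{\gamma+v}\|_{L^2}^2\big|\le4\delta\rho+2\delta^2\le6\delta\rho.$$
The new path therefore satisfies
$$\tfrac12\|F_{\rm new}\|_{L^2}^2\le\tfrac12(\rho^2+\delta^2)+12\delta\rho-\frac{\mu^2\rho^2}{3200}\le\tfrac12\rho_{T+1}^2.$$
This completes the induction. The failure probabilities form a geometric series with sum at most $0.01$.

**The output.** Each $z_k$ is uniform on the sphere, and $\|\varphi_0\|_{H^1}^2=4/3$. By Lemma 4, the conditional mean squared error of the output is at most $\frac43C_0\rho_{T_*}^2\le\varepsilon/75$. By Markov's inequality, the overall success probability exceeds $0.9$.

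**The cost.** Stage $T$ makes $\mathcal O(d\kappa^4\rho_T/\rho_{T_*})$ probes. By Lemma 4, each costs at most
$$\mathrm{poly}(\kappa)\,(\rho_{T_*}/\rho_T)^{4/3}\,\mathcal Q(d,\varepsilon)/d.$$
Since $4/3>1$, the sum over $T$ is geometric and is at most $\mathrm{poly}(\kappa)\mathcal Q(d,\varepsilon)$. Steps 2 and 5 obey the same bound.

**Mean squared error.** Let $J$ be the least integer with $4^J\varepsilon\ge1$, and put $r_j=3\cdot2^j\sqrt\varepsilon$. For $0\le j<J$, run Algorithm 2 independently $\mathcal O(j+1)$ times at accuracy $4^j\varepsilon$. Let $g_j$ be an output that lies within $2r_j/3$ of a majority of the outputs, or $0$ if there is none. Put $g_J=0$.

Call level $j$ *good* if $\|g_j-\nabla h(x)\|\le r_j$. Level $J$ is always good. By Hoeffding's inequality, level $j$ is bad with probability at most $8^{-j}$.

Start at $g_J$. For $j=J-1,\dots,0$, move straight toward $g_j$, stopping on arrival or after distance $3r_j$. Let $\hat g$ be the final point. If all levels above $k$ are good, this procedure reaches $g_{k+1}$, and its final error is at most $r_{k+1}+3\sum_{j\le k}r_j\le4r_{k+1}$. Hence
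$$\mathbb E\|\hat g-\nabla h(x)\|^2\le r_0^2+\sum_{k\ge0}8^{-k}\cdot16r_{k+1}^2\le C\varepsilon.$$
The total cost is $\mathrm{poly}(\kappa)\mathcal Q(d,\varepsilon)\sum_j(j+1)4^{-2j/3}$. Rescaling $\varepsilon$ finishes the proof. ∎

### C.2 Proof of Theorem 9

Since $\|\nabla f(x^0)\|\le LR$, the solution $x^\star$ lies in the ball $\mathcal B$ of radius $\kappa R$ about $x^0$. On $\mathcal B$ we have $\|\nabla f_i\|\le2\kappa LR$. Put $\tau=1-1/(2\kappa)$, and iterate
$$x^{k+1}=\mathrm{Proj}_{\mathcal B}\Big(x^k-\frac1L\sum_iw_i\hat g_i^k\Big),$$
where $\hat g_i^k$ is given by Theorem 8 at $x^k$ with accuracy $\varepsilon_k=\tau^{2k}/(16\kappa^2)$.

An exact gradient step contracts distances by $1-1/\kappa$. By Minkowski's inequality, $e_k=(\mathbb E\|x^k-x^\star\|^2)^{1/2}$ satisfies
$$e_{k+1}\le(1-1/\kappa)e_k+R\tau^k/2.$$
By induction, $e_k\le\kappa R\tau^k$. Stop at the first $k$ with $\kappa\tau^k\le\sqrt\varepsilon$. Smoothness then gives (5). The accuracies used decrease geometrically and are all at least $\varepsilon/(16\kappa^4)$, which gives the query count. ∎

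## D Proof of Theorem 11

We prescribe the gradient norm first and then construct a loss that has it. This controls exactly what each query reveals.

### D.1 A Loss with a Prescribed Gradient Norm

Let $\phi$ be smooth and compactly supported, with $\phi=0$ on the unit ball and $\|\nabla\phi\|\le1/2$. For $\xi\in\mathbb R^d$, consider the trajectory
$$\dot x=p,\qquad\dot p=x+\nabla\phi(x),\qquad x(t)=p(t)=e^t\xi\ \text{ for all sufficiently negative }t.$$
Along it, define $q=p-x$ and a symmetric matrix $\mathbf M$, both initially zero, which evolve by
$$\dot q=-q+\nabla\phi(x),\qquad\dot{\mathbf M}=\nabla^2\phi(x)-2\mathbf M-\mathbf M^2.\tag{12}$$
In particular, $\|q\|\le\sup\|\nabla\phi\|\le1/2$.

**Lemma 16.** *Suppose that on every trajectory $\mathbf M$ exists for all times and $\|\mathbf M\|\le\eta<1$. Then there is a smooth function $h$ with*
$$\|\nabla^2h-\mathbf I\|\le\eta,\qquad\nabla h(x(t))=p(t),\qquad\|\nabla h(x)\|^2=\|x\|^2+2\phi(x).$$

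*Proof.* Let $\mathbf X$ solve $\dot{\mathbf X}=(\mathbf I+\mathbf M)\mathbf X$, with $\mathbf X=e^t\mathbf I$ initially. This matrix is invertible. By (12), the pair $(\mathbf X,(\mathbf I+\mathbf M)\mathbf X)$ solves the linearized equations, so it equals $(\partial x/\partial\xi,\partial p/\partial\xi)$.

For $\|\xi\|\ge1$, the trajectory reaches the unit sphere at time $-\log\|\xi\|$. Afterwards $\frac d{dt}\|x\|\ge\|x\|/2$, so $\|x(0)\|\ge\|\xi\|^{1/2}$. Thus $\xi\mapsto x(0)$ is a proper smooth map of $\mathbb R^d$ with invertible Jacobian. By Hadamard's global inverse theorem, it is a diffeomorphism.

The vector field $x(0)\mapsto p(0)$ has the symmetric Jacobian $\mathbf I+\mathbf M$, so it is the gradient of some $h$. Shifting time only rescales $\xi$, so $\nabla h(x(t))=p(t)$ for all $t$. Finally, $\|p\|^2-\|x\|^2-2\phi(x)$ is conserved and is initially zero. ∎

### D.2 Random Layers

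Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix an integer $N\ge1$ and put
$$A=d+\sqrt{Nd},\qquad\ell=\frac{\sqrt A}{N},\qquad\lambda=\max\{1,\ell\},\qquad\Delta=\sqrt{\frac d{NA}}\le\ell.$$
Let $\nu\ge0$ be a fixed smooth function with compact support in $(0,1)$ and $\int\nu=1$. Let $\chi$ be a smooth radial cutoff on $\mathbb R^{d-1}$, equal to $1$ near $0$ and supported in the open unit ball. Choose it so that its derivatives of orders zero to three have operator norm at most $C$.

For independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^{d-1}$ and a small $\theta>0$, define
$$\psi_k(z)=\chi(\lambda z)\sin\langle g_k,z\rangle,\qquad\phi(s,y)=\frac\theta N\sum_{k=1}^N\nu\big(N(s-1)-k+1\big)\,\psi_k(y/\ell).\tag{13}$$
The summands have disjoint supports inside the cylinder $\mathcal C=[1,2]\times\{\|y\|\le1\}$. In this appendix, $C$ and $\mathcal O(\cdot)$ do not depend on $d$, $N$ or $\theta$.

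**Lemma 17.** *With probability at least $0.99$, both of the following hold.*

*(a) $\max_k\|g_k\|^2\le CA$ and $\max_K\|\sum_{k\le K}g_k\|\le C\sqrt{Nd}$.*

*(b) $\|\sum_{k\le K}\nabla^2\psi_k(z_k)\|\le CA$ for all $K\le N$ and all $z_1,\dots,z_K$ in the unit ball with $\sum_k\|z_{k+1}-z_k\|\le4$.*

*Proof.* An $i\times(d-1)$ standard Gaussian matrix has norm above $\sqrt i+\sqrt d+t$ with probability at most $e^{-t^2/2}$. A union bound over subsets, together with Markov's inequality, shows that with probability at least $0.998$,
$$\sum_{k\in I}\langle g_k,u\rangle^2\le C\Big(d+|I|\log\frac{eN}{|I|}\Big),\qquad\sum_k\|g_k\|^4\le CNd^2,\tag{14}$$
for all nonempty $I$ and all unit vectors $u$. The case $|I|=1$ gives the first part of (a). Doob's inequality gives the second part with probability at least $0.999$.

Write $\beta_k=\langle g_k,u\rangle$. If $N\le d$, then (b) follows from (14), the bound $|\nabla^2\psi_k[u,u]|\le C(\lambda^2+\beta_k^2)$, and $N\lambda^2\le A$.

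Now let $N>d$, so that $\lambda=1$. Let $\mathcal Z$ be the set of sequences $(z_k)_{k\le N}$ in the unit ball with total variation at most $5$. Put $\tau_0=\tau_2=\sin$ and $\tau_1=\cos-1$. For $j=0,1,2$, define
$$Z_{j,u}=\sup_{z\in\mathcal Z}\Big|\sum_k\beta_k^j\,\tau_j(\langle g_k,z_k\rangle)\Big|.$$
We claim that all $Z_{j,u}$ are at most $C\sqrt{Nd}$ with probability at least $0.995$.

Each summand is odd in $g_k$. So inserting independent random signs $\epsilon_k$ does not change the joint law of the $Z_{j,u}$. Insert them, condition on vectors $g_k$ satisfying (14), and fix $j$ and $u$.

By (14), the $d$ indices with the largest $|\beta_k|$ contribute at most $Cd\log(eN/d)\le C\sqrt{Nd}$. Put $a_k=0$ on these indices and $a_k=\beta_k^j$ elsewhere. For $i>d$, the $i$-th largest $\beta_k^2$ is at most $C\log(eN/i)$. Hence $\sum_k(a_k^2+a_k^4)\le CN$.

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
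$$\mathbb E\sup_t\Big|\sum_k\epsilon_k\varphi_k(t_k)\Big|\le2\,\mathbb E\sup_t\Big|\sum_k\epsilon_kt_k\Big|$$
when $t$ ranges over a bounded set and each $\varphi_k$ is $1$-Lipschitz with $\varphi_k(0)=0$. Apply it with $t_k=a_k\langle g_k,z_k\rangle$. Summation by parts, Doob's inequality and Cauchy–Schwarz then give
$$\begin{aligned}\mathbb E_\epsilon\sup_{z\in\mathcal Z}\Big|\sum_k\epsilon_ka_k\tau_j(\langle g_k,z_k\rangle)\Big|&\le12\,\mathbb E_\epsilon\max_K\Big\|\sum_{k\le K}\epsilon_ka_kg_k\Big\|\\&\le24\Big(\sum_ka_k^2\|g_k\|^2\Big)^{1/2}\le C\sqrt{Nd}.\end{aligned}$$
Changing $\epsilon_k$ changes this supremum by at most $4|a_k|$. By the bounded differences inequality, it exceeds a larger multiple of $\sqrt{Nd}$ with probability at most $10^{-3}9^{-d}$.

Take a union bound over $j$ and over a $1/4$-net of the sphere with at most $9^d$ points. For fixed $z$, the sum defining $Z_{j,u}$ is a form of degree $j\le2$ in $u$. Passing from the net to the sphere therefore loses at most a factor of two. This proves the claim.

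Setting $z_k=0$ for $k>K$ shows that the claim covers all partial sums of the sequences in (b). With each $\tau_j$ evaluated at $\langle g_k,z_k\rangle$,
$$\nabla^2\psi_k(z_k)[u,u]=\nabla^2\chi(z_k)[u,u]\,\tau_0+2\langle\nabla\chi(z_k),u\rangle(\beta_k\tau_1+\beta_k)-\chi(z_k)\beta_k^2\tau_2.$$
The three coefficient sequences involving $\chi$ have bounded size and variation. Summation by parts, the claim and (a) give (b). ∎

### D.3 The Loss and Its Gradient

Assume the conclusions of Lemma 17, and let $\theta$ be sufficiently small. Since $N\ell=\sqrt A\ge\lambda$, part (a) gives $\|\nabla\phi\|\le C\theta$. Hence $\|q\|\le C\theta$ on every trajectory. Put
$$S=\frac1{\sqrt{Nd}}\sum_kg_k,\qquad\text{so that}\qquad\int_1^2\nabla_y\phi(s,0)\,ds=\theta\Delta S.$$

**Integrals across the layers.** Write $\|W\|_{\rm Lip}=\sup\|W\|+\operatorname{ess\,sup}\|W'\|$. Let $a\in[1,2]$, and let $z(s)$ be a $4$-Lipschitz curve in the unit ball. Then
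$$\Big\|\int_1^aW\,\nabla_y\phi(s,0)\,ds\Big\|\le C\theta\Delta\|W\|_{\rm Lip},\tag{15}$$
$$\Big\|\int_1^a\nabla_y^2\phi(s,\ell z(s))\,W\,ds\Big\|\le C\theta\|W\|_{\rm Lip},\tag{16}$$
$$\Big\|\int_1^aW\big[\nabla_y\phi(s,\ell z(s))-\nabla_y\phi(s,0)\big]ds\Big\|\le C\theta\|W\|_{\rm Lip}\|\ell z\|_{\rm Lip}.\tag{17}$$
The weight $W$ is scalar, except that in (16) it may also be a vector.

To prove (15) and (16) for $W=1$, substitute $s=1+(k-1+\tau)/N$ in layer $k$. For each fixed $\tau\in[0,1]$, apply Lemma 17 to the sum over $k$, and use $N^2\ell^2=A$. General weights follow by integration by parts. For (17), apply (16) to the curves $\tau z$ with weight $W\ell z$, and integrate over $\tau\in[0,1]$.

**Trajectories.** We have $\dot x=x+q$, so each of $s$ and $\|y\|$ keeps increasing once it reaches $1$. Before meeting $\mathcal C$, a trajectory is a ray from the origin. It therefore meets $\mathcal C$ during at most one time interval, and it enters at $s=1$. Inside $\mathcal C$, we have $p_s\in[1/2,5/2]$ and $\|p_y\|\le3/2$.

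Using $s$ as the parameter, (12) gives
$$q_y(a)=\int_1^aW_a(s)\,\nabla_y\phi(s,y(s))\,ds,\qquad W_a(s)=\frac{e^{t(s)-t(a)}}{p_s(s)}.\tag{18}$$
Since $dp_s/ds=(s+\partial_s\phi)/p_s$, we have $\|W_a\|_{\rm Lip}\le C$.

Let $z(s)$ be the projection of $y(s)/\ell$ onto the unit ball. The derivatives of $\phi$ agree at $(s,y)$ and $(s,\ell z)$. As long as $\|q_y\|\le\ell$, the equation $dy/ds=(y+q_y)/p_s$ shows that $z$ is $4$-Lipschitz. Then (15), (17) and (18) give
$$\|q_y\|\le C\theta\ell<\ell.\tag{19}$$
By continuity, (19) holds throughout the crossing.

**Curvature.** Differentiation shows that $r=\mathbf Mp+q-\nabla\phi(x)$ satisfies $\dot r=-(\mathbf I+\mathbf M)r$. It is initially zero, so it stays zero, and $\|\mathbf Mp\|\le C\theta$.

Inside $\mathcal C$, use the $y$-rows of this bound to control $\mathbf M_{ys}$, and then the $s$-row to control $\mathbf M_{ss}$. This gives $\|\mathbf M\|\le C(\theta+\|\mathbf M_{yy}\|)$. By (12),
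$$\mathbf M_{yy}(t)=\int_{-\infty}^te^{-2(t-t')}\big[\nabla_y^2\phi-(\mathbf M^2)_{yy}\big]dt'.$$
By (16), the part containing $\nabla_y^2\phi$ has norm at most $C\theta$. Thus $\bar m(t)=\sup_{t'\le t}\|\mathbf M(t')\|$ satisfies $\bar m\le C\theta+C\bar m^2$. It is continuous and starts at zero, so $\bar m\le2C\theta$ during the crossing. In particular, $\mathbf M$ does not blow up. After the crossing, $\dot{\mathbf M}=-2\mathbf M-\mathbf M^2$ moves every eigenvalue toward zero.

Lemma 16 now gives a loss $h$ with
$$\|\nabla^2h-\mathbf I\|\le C\theta,\qquad\|\nabla h(x)\|^2=\|x\|^2+2\phi(x).\tag{20}$$

**The gradient at $x^\circ=(2,0)$.** On the trajectory through $x^\circ$ we have $y(2)=0$. Grönwall's inequality gives $\|y\|_{\rm Lip}\le C\sup\|q_y\|$ on $[1,2]$. By (19), $\|y\|\le\ell$, so $y=\ell z$. Now (15), (17) and (18) give
$$\sup\|q_y\|\le C\theta\Delta+C\theta\sup\|q_y\|,$$
and therefore $\sup\|q_y\|\le C\theta\Delta$.

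Next, $W_2(2)=\frac12+\mathcal O(\theta)$ and $(\log W_2)'=(q_s-\partial_s\phi)/p_s^2=\mathcal O(\theta)$. So $\|W_2-\frac12\|_{\rm Lip}\le C\theta$. Using (15) and (17) once more in (18), we obtain
$$\nabla_yh(x^\circ)=\tfrac12\theta\Delta\,\big(S+\mathcal O(\theta)\big).\tag{21}$$

**The federated solution.** Take $f_1=h$ and $f_2(x)=\frac12\|x-2x^\circ\|^2$, with equal weights, $x^0=x^\circ$ and $R=2$. The map $q(x)=\nabla h(x)-x$ is $C\theta$-Lipschitz, and the solution satisfies $2(x^\star-x^\circ)=-q(x^\star)$.

Since $\|\nabla h(x^\circ)\|=2$ and $p_s>0$, we have $|q_s(x^\circ)|\le\|q_y(x^\circ)\|\le C\theta\Delta$. Hence $\|x^\star-x^\circ\|\le C\theta\Delta$, and (21) gives
$$x_y^\star=-\tfrac14\theta\Delta\,\big(S+\mathcal O(\theta)\big).\tag{22}$$

### D.4 Counting Queries

Rescale the class of losses so that $\mu=\kappa^{-1/2}$ and $L=\kappa^{1/2}$. Choose $\theta=\theta(\kappa)$ small enough that (20) puts $h$ in the class and the errors $\mathcal O(\theta)$ in (21) and (22) are at most $1/10$.

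Consider a method with at most $Q$ queries, and take $N=\max\{1,\lceil2Q/(d-1)\rceil\}$. Answer its queries to $h$ by $(\|x\|^2+2\phi(x))^{1/2}$. This is defined for every value of the Gaussian vectors.

By (13), each answer is determined by at most one linear measurement $\langle g_k,y/\ell\rangle$. Reveal that measurement as well. Condition on all measurements and on the method's random seed. By induction over the queries, the $g_k$ are then independent Gaussians whose covariances are orthogonal projections of total rank at least $N(d-1)-Q$. Thus $S$ is conditionally Gaussian, with covariance trace at least $1/4$.

Every Gaussian vector $Y$, centered or not, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, every estimate $\hat S$ obeys
$$\Pr\big(\|\hat S-S\|^2\ge1/8\big)\ge1/12.$$
This event and that of Lemma 17 occur together with probability at least $0.07$.

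Take $\hat S=2\hat g_y/(\theta\Delta)$ for gradient recovery, and $\hat S=-4\hat x_y/(\theta\Delta)$ for training. By (21) and (22), on this joint event the output is at distance at least $\theta\Delta/16$ from its target. So some admissible instance has mean squared error at least a constant times $\theta^2\Delta^2$. Using strong convexity in the training case, either guarantee implies
$$\varepsilon\ge2c\,\Delta^2\ge c\min\{N^{-1},\ \sqrt d\,N^{-3/2}\}$$
for some $c=c(\kappa)>0$. Hence $N\ge\min\{c/\varepsilon,\ d^{1/3}(c/\varepsilon)^{2/3}\}$.

For $\varepsilon\le c/3$ this forces $N\ge2$, and then $Q\ge(d-1)(N-1)/2\ge dN/8$. ∎

## E Proof of Proposition 14

Keep the scaling of Appendix D.4. Let $f_1(x)=\frac12\|x\|^2$ and $f_2(x)=\frac12\|x-2x^\circ\|^2$. The solution of this instance is $x^\circ$.

In (13), take $N=1$ and let $g_1$ be a fixed unit vector. The conclusions of Lemma 17 then hold deterministically. Let $\tilde f_1$ be the resulting loss. By (21), $\nabla_y\tilde f_1(x^\circ)\ne0$ when $\theta$ is small enough in terms of $d$. Define
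$$\sigma(x)=\|x-2x^\circ\|+\|x\|-\|\nabla\tilde f_1(x)\|,\qquad\tilde\phi(x)=\tfrac12\big(\sigma(x)^2-\|x-2x^\circ\|^2\big).$$
For small $\theta$ we have $\sigma\ge0$. The function $\tilde\phi$ is smooth, vanishes outside the support of $\phi$, and tends to zero in $C^2$ as $\theta\to0$.

Apply Appendix D.1 to $\tilde\phi$, with the origin moved to $2x^\circ$. Equation (12) gives $\bar m\le\frac12\sup\|\nabla^2\tilde\phi\|+\frac12\bar m^2$, so $\mathbf M$ is uniformly small. Lemma 16 yields an admissible loss $\tilde f_2$ with $\|\nabla\tilde f_2\|=\sigma$. The two sums of norms therefore agree everywhere.

The segment from $2x^\circ$ to $x^\circ$ misses the support of $\tilde\phi$, so $\nabla\tilde f_2(x^\circ)=-x^\circ$. Hence $\nabla_y(\tilde f_1+\tilde f_2)(x^\circ)\ne0$, and $x^\circ$ does not solve the second instance. ∎
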